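\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sBt}{\tilde{\mathsf B}}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}

\title[Discounted Risk Sensitive Games beyond Additivity]
{Discounted Risk Sensitive Games for Continuous Time Markov Chains
beyond the Additive Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent We consider $N$-player games for a nonexplosive continuous time
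Markov chain with countably many states, compact action spaces, continuous
rates, bounded continuous costs and the risk sensitive discounted criterion.
Ghosh, Kumar and Pal obtained a Nash equilibrium in Markov strategies when
rates and costs are additive in the actions, and asked whether additivity
can be dropped. We replace it by a weaker convexity condition on connected
sets of equilibria of one-shot games. The condition holds in all single
controller games and in all games that are symmetric at each state. We then
show that additivity cannot simply be dropped. In a two-player game with two
actions each and infinitely many states, an arbitrarily small non-additive
change at one state, either of one cost or of the rates, leaves no Markov
equilibrium. A second game, with four states and a continuum of actions for
one player, has no equilibrium even in strategies that depend on the whole
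past of the chain.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns nonzero-sum games in which several players control a
continuous time Markov chain, and each minimizes the expected exponential of
a discounted cost. For Markov decision processes, exponential criteria go
back to Howard and Matheson \cite{HM}. With risk parameter $\theta$ and
discount rate $\alpha$, the effective risk parameter at time $t$ is
$\theta e^{-\alpha t}$. Equilibria must therefore be sought among time
dependent strategies. In discrete time they exist without structural
assumptions; see Basu and Ghosh \cite{BG}. In continuous time the Markov
strategies are compact only in a weak topology, in which the product of the
players' mixed actions is not continuous.

Ghosh, Kumar and Pal \cite[Theorem 3.2]{GKP} proved that a discounted Markov
equilibrium exists for two players and bounded rates, provided the rates and
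both costs are additive in the actions. This is the ARAT condition of
Himmelberg et al.\ \cite{HPRV}. In their concluding section they ask whether
it can be removed. Their theorem on the ergodic criterion, which we do not
treat, was later extended by Ghosh, Golui, Pal and Pradhan \cite{GGPP}, and
Wei \cite{Wei} studied the finite horizon criterion. We know of no answer to
the question on the discounted criterion.

The closest work is on risk neutral games of fixed duration. There Levy
\cite{L13} described Markov equilibria by a nonconvex differential inclusion,
and obtained approximate equilibria and equilibria with public signals. He
also gave a game without Markov equilibrium \cite{L21}, correcting an example
in \cite{L13}. That game needs rates and payoffs which depend irregularly on
time. When the Hamiltonians have unique and regular minimizers, the inclusion
becomes an ordinary differential equation; see Gomes, Mohr and Souza
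\cite{GMS}.

We extend the discounted theorem of \cite{GKP} and answer the question. The
standing assumptions are compact action spaces, continuous rates, bounded
continuous costs and nonexplosion. We prove that a Markov equilibrium exists
under a convexity condition (A2$'$), which is weaker than additivity
(Theorem \ref{main}). The condition holds if only one player affects the
rates, and if the game is symmetric at each state. It also holds for affine
rates and smooth costs which are strictly convex in the player's own action
and satisfy a nondegeneracy condition (Theorem \ref{classes}).

The answer to the question itself is negative. With two players and two
actions each, existence can fail as soon as one cost, or the rates, are
non-additive at a single state (Theorem \ref{ex1}). With a continuum of
actions it can fail with four states, even for history dependent strategies
(Theorem \ref{ex2}). The data of both examples are independent of time.

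The existence proof combines essential components of fixed points, due to
Kinoshita \cite{Ki}, with Bressan's idea \cite{Br} of a selection whose
discontinuities every trajectory meets only on a null set of times. The
examples use functions which are not Lipschitz on any set of positive
measure, a device taken from Levy and McLennan \cite{LM} and \cite{L21}. In
our first example such a function is produced by the play itself.

Section 2 sets up the game and characterizes its Markov equilibria. Section 3
solves a relaxed form of the coupled Hamilton--Jacobi--Bellman (HJB)
equations and deduces the existence theorem. The examples are in Section 4,
and Section 5 records what remains undecided.

\section{Problem Description and Preliminaries}

There are $N\ge2$ players and the state space is $S\subseteq\{1,2,\dots\}$.
Player $k$ has a compact metric action space $U_k$, and $V_k$ is the space of
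probability measures on $U_k$ with the weak topology. Put $U=\prod_kU_k$ and
$V=\prod_kV_k$. The data are transition rates $\pi_{ij}:U\to\mathbb R$ and
running costs $r_k:S\times U\to\mathbb R$. They are extended to $v\in V$ by
integration against $v_1\otimes\dots\otimes v_N$. We identify an action with
its point mass, and write $(w,v_{-k})$ for $v$ with $v_k$ replaced by $w$.

A \emph{strategy} of player $k$ is a $V_k$-valued process which is
predictable for the filtration of the state process $Y$. So the players see
the past of the chain, but not each other's actions. A strategy is
\emph{Markov} if it has the form $v_k(t,Y(t-))$ with $v_k$ Borel. A profile
$v$ of strategies and an initial state $i$ determine a law $P_i^v$ under
which $Y$ jumps to $j\neq Y(t-)$ with intensity $\pi_{Y(t-)j}(v(t))$; see
Jacod \cite{Ja}. Our standing assumption is the following.

\medskip
\noindent{\bf (A1)} The $\pi_{ij}$ are continuous, $\pi_{ij}\ge0$ for
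$j\ne i$, and $\sum_j\pi_{ij}=0$. The $r_k$ are bounded and continuous. Under
every $P_i^v$, the chain almost surely has finitely many jumps in bounded
time intervals.
\medskip

Let $M_i=\max_u|\pi_{ii}(u)|$. The last requirement holds if
$\sup_iM_i<\infty$, as is assumed in \cite{GKP}.

\subsection{Discounted cost criterion}
Fix $\alpha>0$ and $\theta_1,\dots,\theta_N>0$. Set
$c_k(t,i,v)=\theta_ke^{-\alpha t}r_k(i,v)$ and
\[
J_k(i,v)=E_i^v\Big[\exp\int_0^\infty c_k(t,Y(t),v(t))\,dt\Big].
\]
Player $k$ minimizes $\theta_k^{-1}\ln J_k$, or equivalently $J_k$.

\begin{definition}
A profile $v$ is a \emph{Nash equilibrium} if
$J_k(i,v)\le J_k(i,(w,v_{-k}))$ for all $i$, all $k$ and all strategies $w$
of player $k$. A \emph{Markov equilibrium} is a Markov profile which
satisfies these inequalities for all Markov $w$.
\end{definition}

The second notion is the one used in \cite{GKP}. Adding a constant to $r_k$
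affects neither, so the sign of the costs is immaterial.

\subsection{One-shot games}
Let $\kappa=\max_k\theta_k\|r_k\|_\infty/\alpha$, and give
\[
X=[e^{-\kappa},e^{\kappa}]^{\{1,\dots,N\}\times S}
\]
the product topology. For $t\ge0$, $x\in X$, $i\in S$ and $v\in V$ define
\[
H_k(t,x,i,v)=\sum_j\pi_{ij}(v)x_k(j)+c_k(t,i,v)x_k(i),
\qquad H=(H_1,\dots,H_N).
\]
Only $x_k$ enters $H_k$, so we also write $H_k(t,x_k,i,v)$. By Dini's theorem
$\sum_{j\ne i}\pi_{ij}$ converges uniformly on $U$. Hence $H$ is continuous
in $(t,x,v)$. Moreover
\[
|H_k(t,x,i,v)|\le L_i:=1+(2M_i+\alpha\kappa)e^\kappa .
\]
Let $\Gamma_i(t,x)$ be the one-shot game in which player $k$ chooses
$v_k\in V_k$ and pays $H_k(t,x,i,v)$.

Let $\mathcal F$ be the class of positive functions $\varphi$ on
$[0,\infty)\times S$ such that $|\ln\varphi(t,i)|\le\kappa e^{-\alpha t}$ and
$\varphi(\cdot,i)$ is $L_i$-Lipschitz for each $i$. A dot denotes the
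derivative in $t$. For a Markov profile $v$, start the chain at $i$ at time
$t$ and put
\[
\psi_k^v(t,i)=E_{t,i}^v\Big[\exp\int_t^\infty
c_k(\tau,Y(\tau),v(\tau,Y(\tau)))\,d\tau\Big].
\]
The next lemma is standard dynamic programming; compare \cite{GKP,L13}.

\begin{lemma}\label{dp}
Assume {\rm(A1)} and let $v$ be a Markov profile.

{\rm(i)} $\psi^v_k$ is the unique $\varphi\in\mathcal F$ such that
\begin{equation}\label{back}
-\dot\varphi(t,i)=H_k(t,\varphi(t),i,v(t,i))
\quad\text{for all $i$ and a.e.\ $t$.}
\end{equation}

{\rm(ii)} $v$ is a Markov equilibrium if and only if $v(t,i)$ is an
equilibrium of $\Gamma_i(t,\psi^v(t))$ for all $i$ and a.e.\ $t$. In that
case $v$ is a Nash equilibrium.
\end{lemma}

\begin{proof}
Clearly $|\ln\psi_k^v(t,i)|\le\kappa e^{-\alpha t}$. Put
$g(t)=\pi_{ii}(v(t,i))+c_k(t,i,v(t,i))$. Conditioning on the first jump
gives, for $t<T$,
\[
\psi_k^v(t,i)=e^{\int_t^Tg}\,\psi_k^v(T,i)
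+\int_t^Te^{\int_t^\tau g}\sum_{j\ne i}\pi_{ij}(v(\tau,i))
\psi_k^v(\tau,j)\,d\tau .
\]
So $\psi_k^v(\cdot,i)$ is locally absolutely continuous and satisfies
\eqref{back}. Hence $\psi^v_k\in\mathcal F$.

Now take any $\varphi\in\mathcal F$ and any profile $\tilde v$, and set
\[
\Lambda(t)=e^{\int_0^tc_k(\tau,Y(\tau),\tilde v(\tau))d\tau},\qquad
\Delta(t)=\dot\varphi(t,Y(t))+H_k(t,\varphi(t),Y(t),\tilde v(t)).
\]
Let $\tau_n$ be the minimum of $n$ and the exit time from $\{1,\dots,n\}$.
Dynkin's formula gives
\[
E_i^{\tilde v}\big[\Lambda(\tau_n)\varphi(\tau_n,Y(\tau_n))\big]-\varphi(0,i)
=E_i^{\tilde v}\int_0^{\tau_n}\Lambda\Delta\,dt .
\]
By (A1), $\tau_n\uparrow\infty$. Suppose that $\Delta\ge0$ a.e.\ or that
$\Delta\le0$ a.e. Then bounded convergence on the left and monotone
convergence on the right yield
\begin{equation}\label{dyn}
J_k(i,\tilde v)-\varphi(0,i)=E_i^{\tilde v}\int_0^\infty\Lambda\Delta\,dt .
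\end{equation}
The same argument applies from any starting time. Taking $\tilde v=v$ and
$\Delta=0$ proves the uniqueness in (i).

For (ii) take $\varphi=\psi_k^v$ and $\tilde v=(w,v_{-k})$. If the one-shot
condition holds, then $\Delta\ge0$ for every strategy $w$. So $v$ is a Nash
equilibrium by \eqref{dyn}.

Conversely, let $v$ be a Markov equilibrium. Fix $i$, $k$ and $u\in U_k$. Let
$I$ be the set of $t$ at which $u$ is strictly better than $v_k(t,i)$ against
$v_{-k}(t,i)$ in $\Gamma_i(t,\psi^v(t))$. Let $w$ equal $u$ on $I\times\{i\}$
and $v_k$ elsewhere. Then, for a.e.\ $t$, we have $\Delta(t)\le0$, with
strict inequality if $t\in I$ and $Y(t)=i$. Since
$P_i^{\tilde v}(Y(t)=i)\ge e^{-M_it}$, \eqref{dyn} shows that $I$ is null.
Now let $u$ run through a countable dense subset of $U_k$.
\end{proof}

We must therefore find $\psi$ such that $-\dot\psi(t,i)$ is an equilibrium
cost vector of $\Gamma_i(t,\psi(t))$. A limit of approximate solutions
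usually gives only a convex combination of such vectors. We shall choose the
approximations so that all the equilibria in the combination lie in one
connected set.

\section{Analysis of Discounted Cost Criterion}

For a permutation $g$ of the players, define $gu$ by $(gu)_{g(k)}=u_k$. Call
$g$ a \emph{symmetry} if, for all $i,j,k,u$,
\[
U_{g(k)}=U_k,\quad\theta_{g(k)}=\theta_k,\quad
\pi_{ij}(gu)=\pi_{ij}(u),\quad r_{g(k)}(i,gu)=r_k(i,u).
\]
Note that a symmetry does not move the states. Fix a group $\mathcal G$ of
symmetries; the trivial group is always allowed. Let $V^\circ\subseteq V$ and
$X^\circ\subseteq X$ be the compact convex sets defined by $v_{g(k)}=v_k$ and
$x_{g(k)}=x_k$ for all $k$ and all $g\in\mathcal G$. Then
\begin{equation}\label{sym}
H_{g(k)}(t,x,i,gv)=H_k(t,x,i,v),\qquad x\in X^\circ,\ v\in V,\ g\in\mathcal G .
\end{equation}
If a Markov profile $v$ takes values in $V^\circ$, then $\psi^v$ takes values
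in $X^\circ$. For $x\in X^\circ$, let $\mathcal E_i(t,x)$ be the set of
equilibria of $\Gamma_i(t,x)$ which lie in $V^\circ$.

\subsection{Relaxed coupled HJB equations}
We use the fixed point index; see Amann \cite[Theorem 11.1]{Am}. Let $Q$ be a
nonempty compact convex subset of a Banach space. Open sets and boundaries
are taken relative to $Q$. If $f:Q\to Q$ is continuous and has no fixed point
on the boundary of the open set $O$, an integer $\ind(f,O)$ is defined. It
has the following properties.
\begin{itemize}
\item $\ind(f,Q)=1$, and $f$ has a fixed point in $O$ if $\ind(f,O)\neq0$.
\item If $O_1,\dots,O_m$ are disjoint open subsets of $O$ which together
contain all fixed points in $O$, then $\ind(f,O)=\sum_l\ind(f,O_l)$.
\item The index is constant along homotopies without fixed points on
$\partial O$.
\end{itemize}

\begin{lemma}\label{sel}
Let $Z$ be a separable metric space whose open balls are path connected, and
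let $\Phi:Z\times Q\to Q$ be continuous. Then there are a countable union
$\Sigma$ of spheres of $Z$ and, for each $z\in Z$, a nonempty compact
connected set $G(z)$ of fixed points of $\Phi(z,\cdot)$, such that
\[
z_n\to z\notin\Sigma,\quad w_n\in G(z_n)
\quad\Longrightarrow\quad\dist(w_n,G(z))\to0 .
\]
\end{lemma}

\begin{proof}
Call an open set $O\subseteq Q$ \emph{essential at $z$} if $\Phi(z,\cdot)$
has no fixed point on $\partial O$ and has nonzero index on $O$. Call a pair
$(B,O)$, with $B$ an open ball of $Z$, \emph{$n$-good} if
\begin{enumerate}
\item[(a)] $O$ is essential at every point of $B$;
\item[(b)] $\|\Phi(z,w)-w\|\le1/n$ on $B\times\overline O$;
\item[(c)] any two points of $\overline O$ are joined by a finite chain in
$\overline O$ with steps of length at most $1/n$.
\end{enumerate}

We claim that if $O$ is essential at $z$, then for every $n$ there is an
$n$-good pair $(B',O')$ with $z\in B'$ and $O'\subseteq O$. The fixed points
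of $\Phi(z,\cdot)$ in $\overline O$ form a nonempty compact set
$F\subseteq O$. Call two of them equivalent if they are joined by a finite
chain in $F$ with steps shorter than $1/n$. The classes are open in $F$.
Hence there are finitely many, say $F_1,\dots,F_m$. They are compact and at
mutual distance at least $1/n$.

Let $O_l$ be the open $\eta$-neighbourhood of $F_l$. Take $\eta<1/(2n)$ so
small that $O_l\subseteq O$ and $\|\Phi(z,w)-w\|<1/n$ on $\overline{O_l}$ for
all $l$. The $O_l$ are disjoint and satisfy (c). By additivity of the index,
one of them, say $O'$, is essential at $z$. As $z'\to z$ we have
$\Phi(z',\cdot)\to\Phi(z,\cdot)$ uniformly. So on a small ball $B'$ about
$z$, (b) holds and no fixed point lies on $\partial O'$. Homotopy along paths
in $B'$ gives (a). This proves the claim.

We now define pairs $(B_\sigma,O_\sigma)$ indexed by finite words $\sigma$ of
positive integers. Start with $B_\emptyset=Z$ and $O_\emptyset=Q$. If
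$\sigma$ has length $n-1$, apply the claim to $O_\sigma$ at every point of
$B_\sigma$ and extract a countable subcover. This gives $n$-good pairs
$(B_{\sigma m},O_{\sigma m})$, $m\ge1$, with
\[
O_{\sigma m}\subseteq O_\sigma,\qquad
B_\sigma\subseteq\bigcup_mB_{\sigma m}.
\]
For $z\in Z$ put $\sigma_0(z)=\emptyset$ and $\sigma_n(z)=\sigma_{n-1}(z)m$,
where $m$ is the least integer with $z\in B_{\sigma_{n-1}(z)m}$. Define
\[
G(z)=\bigcap_n\overline{O_{\sigma_n(z)}} .
\]
This set is nonempty and compact, and by (b) it consists of fixed points.
Every neighbourhood of it contains $\overline{O_{\sigma_n(z)}}$ for large
$n$. So a splitting of $G(z)$ into two disjoint nonempty compact sets would
contradict (c). Thus $G(z)$ is connected.

Let $\Sigma$ be the union of the spheres of the balls $B_\sigma$,
$\sigma\neq\emptyset$, and let $z\notin\Sigma$. The indicator of each
$B_\sigma$ is constant near $z$. Finitely many of these indicators determine
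the word $\sigma_n(z)$. Hence, for each $n$, all $z'$ near $z$ satisfy
$\sigma_n(z')=\sigma_n(z)$, and so
$G(z')\subseteq\overline{O_{\sigma_n(z)}}$. The last assertion follows.
\end{proof}

\begin{theorem}\label{relaxed}
Assume {\rm(A1)}. There are a function $\psi:[0,\infty)\to X^\circ$ with
$\psi_1,\dots,\psi_N\in\mathcal F$, and compact connected sets
$\mathcal C_i(t)\subseteq\mathcal E_i(t,\psi(t))$, such that
\begin{equation}\label{hjb}
-\dot\psi(t,i)\in\conv\{H(t,\psi(t),i,v):v\in\mathcal C_i(t)\}
\quad\text{for all $i$ and a.e.\ $t$.}
\end{equation}
\end{theorem}

\begin{proof}
Give $Z=[0,\infty)\times X^\circ$ the metric $|t-t'|+d(x,x')$, where
\[
d(x,x')=\sum_{i\in S}2^{-i-1}L_i^{-1}\max_k|x_k(i)-x_k'(i)|.
\]
This metric induces the product topology, and its balls are convex. Identify
$V^\circ$ with a compact convex subset of $\ell^2$ through the coordinates
$2^{-m}\int f_{km}\,dv_k$, where $(f_{km})_m$ is dense in the unit ball of
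$C(U_k)$.

We first write the equilibria as fixed points, following Nash \cite{Na}.
Choose dense sequences $(u_k^m)_m$ in $U_k$, the same for players with the
same action space. Fix $i$. For $z=(t,x)\in Z$ and $v\in V^\circ$ put
\[
\gamma_k^m=2^{-m}\big[H_k(z,i,v)-H_k(z,i,(u_k^m,v_{-k}))\big]^+,
\qquad
\Phi^i_k(z,v)=\frac{v_k+\sum_m\gamma_k^m\delta_{u_k^m}}{1+\sum_m\gamma_k^m}.
\]
The map $\Phi^i$ is continuous, and by \eqref{sym} it takes values in
$V^\circ$. Every $v\in\mathcal E_i(z)$ is a fixed point. Conversely, suppose
that $v$ is fixed and $\sum_m\gamma_k^m>0$. Then $v_k$ is an average of
actions which are all strictly better than $v_k$, and this is impossible. So
the fixed point set is $\mathcal E_i(z)$. Let $G_i$ and $\Sigma_i$ be given
by Lemma \ref{sel} for $\Phi^i$.

Next we construct Markov profiles $v^n$ backwards in time, writing
$\psi^n=\psi^{v^n}$. For $t\ge n$ let $v^n(t,i)$ be a fixed element of
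$V^\circ$. Let $m=n^2,n^2-1,\dots,1$ in turn. The values of $v^n$ on
$[m/n,\infty)$ determine $\psi^n(m/n)\in X^\circ$. On $[(m-1)/n,m/n)$ let
$v^n(\cdot,i)$ be constant, with value in $G_i(m/n,\psi^n(m/n))$.

By Lemma \ref{dp}, $\psi_k^n\in\mathcal F$. Pass to a subsequence along which
every coordinate converges locally uniformly, and call the limit $\psi$. Then
$\psi_k\in\mathcal F$ and
\[
d(\psi(t),\psi(t'))\le\tfrac12|t-t'|.
\]
Consequently, for any $(t_0,x_0)\in Z$, the function
$t\mapsto|t-t_0|+d(\psi(t),x_0)$ is strictly monotone on each side of $t_0$.
The graph of $\psi$ therefore meets each sphere at most twice. So
$(t,\psi(t))\notin\Sigma_i$ for all but countably many $t$.

Put $\mathcal C_i(t)=G_i(t,\psi(t))$, and let $F_i(t)\subset\mathbb R^N$ be
the compact convex set on the right of \eqref{hjb}. For
$t_n=(\lfloor nt\rfloor+1)/n$ we have $(t_n,\psi^n(t_n))\to(t,\psi(t))$. By
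Lemma \ref{sel}, $\dist(v^n(t,i),\mathcal C_i(t))\to0$ for all but countably
many $t$. Now \eqref{back} and the continuity of $H$ give
\[
\dist\big(-\dot\psi^n(t,i),F_i(t)\big)\to0\quad\text{for a.e.\ }t .
\]
For each $T$, the derivatives $\dot\psi^n(\cdot,i)$ are bounded and converge
weakly in $L^2(0,T)$ to $\dot\psi(\cdot,i)$. By Mazur's lemma, suitable
convex combinations of the tails of this sequence converge a.e.\ to
$\dot\psi(\cdot,i)$. The distance to $F_i(t)$ is a convex function, so
\eqref{hjb} follows.
\end{proof}

\begin{remark}
With $\mathcal E_i(t,\psi(t))$ in place of $\mathcal C_i(t)$, \eqref{hjb} is
the analogue of the convexified inclusion behind the public signal equilibria
of \cite{L13}. The new information is that $\mathcal C_i(t)$ is connected.
\end{remark}

\subsection{Existence of Nash equilibrium}
Call a function on $U$ \emph{additive} if it has the form $\sum_lf_l(u_l)$.
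Call a state $i$ additive if all $\pi_{ij}$ and all $r_k(i,\cdot)$ are
additive. The structural assumption of \cite{GKP} is:

\medskip
\noindent{\bf (A2)} Every state is additive.
\medskip

Call player $k$ a \emph{controller} if some $\pi_{ij}$ depends on $u_k$. Let
$K$ be the set of controllers, and write $H_K=(H_k)_{k\in K}$. We replace
(A2) by:

\medskip
\noindent{\bf (A2$'$)} For some group $\mathcal G$ of symmetries, all
$i\in S$, $t\ge0$, $x\in X^\circ$, and every connected set
$\mathcal C\subseteq\mathcal E_i(t,x)$,
\[
\conv H_K(t,x,i,\mathcal C)\subseteq H_K(t,x,i,\mathcal E_i(t,x)).
\]

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2$'$)}. Then there is a Nash equilibrium in Markov
strategies, with values in $V^\circ$.
\end{theorem}

\begin{proof}
Take $\psi$ from Theorem \ref{relaxed}, and fix $i$. The function
\[
(t,v)\mapsto\|\Phi^i(t,\psi(t),v)-v\|
+\sum_{k\in K}|\dot\psi_k(t,i)+H_k(t,\psi(t),i,v)|
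\]
is Borel in $t$ and continuous in $v$ on the compact set $V^\circ$. By
\eqref{hjb} and (A2$'$) it has a zero for each $t$ in a Borel set of full
measure. By Filippov's theorem \cite[Theorem 18.17]{AB}, a zero $v(t,i)$ can
be chosen as a Borel function of $t$ on that set. Extend it by a constant.

The resulting Markov profile $v$ satisfies $\psi_k^v=\psi_k$ for $k\in K$, by
Lemma \ref{dp}(i). If $k\notin K$, the best replies of player $k$ in
$\Gamma_i(t,x)$ are the minimizers of $r_k(i,(\cdot,v_{-k}))$, because
$x_k(i)>0$. They do not depend on $x$. So $\Gamma_i(t,\psi(t))$ and
$\Gamma_i(t,\psi^v(t))$ have the same equilibria, and Lemma \ref{dp}(ii)
applies.
\end{proof}

Suppose that each $U_k$ is a cube $[0,1]^{d_k}$. Call a state $i$
\emph{regular} if all $\pi_{ij}$ are affine in $u$, each $r_k(i,\cdot)$ is
$C^2$ and strictly convex in $u_k$, and no principal minor of the Jacobian of
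\[
f(u)=\big(\nabla_{u_1}r_1(i,u),\dots,\nabla_{u_N}r_N(i,u)\big)
\]
vanishes anywhere on $U$.

\begin{theorem}\label{classes}
Assume {\rm(A1)}. In each of the following cases {\rm(A2$'$)} holds, and so a
Nash equilibrium in Markov strategies exists.
\begin{enumerate}
\item[(a)] There is at most one controller.
\item[(b)] The group of all symmetries acts transitively on the controllers.
In particular, if every permutation is a symmetry, there is an equilibrium in
which all players use the same Markov strategy.
\item[(c)] Every state is additive or regular.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) let $\mathcal G$ be trivial, and in (b) let it be the group of all
symmetries. If $K=\emptyset$ there is nothing to check. Otherwise, by
\eqref{sym}, all coordinates of $H_K(t,x,i,v)$ agree for $x\in X^\circ$ and
$v\in V^\circ$. So $H_K(t,x,i,\mathcal C)$ is a connected subset of a line,
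and is convex.

In (c) let $\mathcal G$ be trivial. At an additive state,
$H_k=\sum_lh_{kl}(v_l)$ with affine $h_{kl}$. Then
$\mathcal E_i(t,x)=\prod_k\operatorname{argmin}h_{kk}$ is convex, and so is
its image under the affine map $H_K$.

At a regular state, $H_k$ is strictly convex in $u_k$ against any $v_{-k}$.
So all equilibria are pure. Consider those in the relative interior of a face
of $U$, and let $I$ be the set of free coordinates of the face. The rates are
affine, so the first order conditions say that $(f_l(u))_{l\in I}$ equals a
vector which does not depend on $u$. By the inverse function theorem the
solutions in the face are isolated. Hence $\mathcal E_i(t,x)$ is countable,
and its nonempty connected subsets are single points.
\end{proof}

\begin{remark}
(i) Case (c) contains \cite[Theorem 3.2]{GKP}. For given $\theta_k$, every
Markov strategy has the form $\hat v_k(\theta_ke^{-\alpha t},i)$ used there.

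(ii) Case (a) is the single controller structure of Parthasarathy and
Raghavan \cite{PR}. It asks nothing of the costs beyond (A1).

(iii) Let $N=2$ and $U_1=U_2=[0,1]$. Suppose the rates are affine, and
$r_k(i,u)$ is $u_k^2+\lambda_k(i)u_1u_2$ plus an affine function. Then $i$ is
regular whenever $\lambda_1(i)\lambda_2(i)\neq4$. It is additive only when
$\lambda_1(i)=\lambda_2(i)=0$.
\end{remark}

\section{Games without Nash Equilibrium}

In this section $N=2$ and the rates are bounded. We take
$\alpha=\theta_1=\theta_2=1$. This loses nothing: for other values, multiply
the rates by $\alpha$ and $r_k$ by $\alpha/\theta_k$, and rescale time.

Given a Markov profile $v$, put $s=e^{-t}$ and
$\xi_k(s,i)=\psi_k^v(t,i)-1$. A prime denotes $d/ds$. Equation \eqref{back}
becomes
\begin{equation}\label{xi}
s\,\xi_k'(s,i)=\sum_j\pi_{ij}(v)\xi_k(s,j)+s\,r_k(i,v)\big(1+\xi_k(s,i)\big),
\end{equation}
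and the right side is the one-shot cost of player $k$. We have $1+\xi_k>0$,
and $\xi_k=O(s)$ uniformly in $i$. By \eqref{xi}, the functions
$\xi_k(\cdot,i)$ are therefore uniformly Lipschitz on $[0,1]$, and they
vanish at $0$.

In both games, $\sC_q$ denotes an absorbing state with $r_1=0$ and $r_2=q$.
Thus
\[
\xi_1(s,\sC_q)=0,\qquad\xi_2(s,\sC_q)=e^{qs}-1 .
\]
We often use the fact that the derivative of a Lipschitz function vanishes
a.e.\ on its zero set.

Let $\varepsilon_n(s)$ be $1$ if $\lfloor4^ns\rfloor$ is even and $0$
otherwise. On $[0,1]$ define
\[
m(s)=\sum_{n\ge1}2^{-n}\varepsilon_n(s),\qquad
\varrho(s)=\sum_{n\ge1}2^{-n}\dist(16^ns,\mathbb Z).
\]
The function $\varrho$ is continuous. The estimate for it below follows
McCarthy \cite{Mc}.

\begin{lemma}\label{erratic}
Neither $m$ nor $\varrho$ is Lipschitz on any measurable set of positive
measure.
\end{lemma}

\begin{proof}
For $\eta=4^{-n}$, one of $s\pm\eta$ differs from $s$ only in the $2n$-th
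binary digit. That shift changes $m$ by $2^n\eta$.

For $\eta=16^{-n}/4$, one of the two shifts changes the $n$-th term of
$\varrho$ by $8^n\eta$. The later terms do not change, and the earlier ones
change by at most $8^n\eta/7$ in total.

By continuity of translation in $L^1$, a set of positive measure contains a
triple $s-\eta,s,s+\eta$ for every small $\eta$. Let $n\to\infty$.
\end{proof}

\subsection{A game with two actions for each player}

\begin{lemma}\label{clock}
For each $n\ge1$ there are finitely supported probability measures
$\mu_n^\pm$ on $[-2,2]$, of mean zero, with the following property. For all
but finitely many $s\in(0,1)$, the integral
$\int e^{qs}(\mu_n^+-\mu_n^-)(dq)$ is negative if $\varepsilon_n(s)=1$ and
positive if $\varepsilon_n(s)=0$.
\end{lemma}

\begin{proof}
Put $\nu=4^n$ and
\[
P(s)=(e^{s/\nu}-1)^2\prod_{l=1}^{\nu-1}\big(e^{s/\nu}-e^{l/\nu^2}\big)
=\sum_{l=0}^{\nu+1}p_le^{ls/\nu}.
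\]
The function $P$ is negative on $(0,1/\nu)$, and in $(0,1)$ it changes sign
exactly at the points $l/\nu$. Since $P(0)=P'(0)=0$, the positive and
negative parts of $\sum_lp_l\delta_{l/\nu}$ have the same mass and the same
first moment. Normalize them and translate them to mean zero. This multiplies
$P$ by a positive function.
\end{proof}

Let $U_1=U_2=\{-1,1\}$. The absorbing states are the $\sC_q$, where $q$ is
$-1$, $0$, $3$ or an atom of some $\mu_n^\pm$. The other states are $\sA$,
$\sB$, $\sBt$ and $\sD_n$, $n\ge1$. Their rates and costs are as follows.
\begin{itemize}
\item From $\sA$ the chain jumps to $\sC_0$ at rate $1$. In addition, if
$u_1=1$ it jumps to each $\sD_n$ at rate $2^{-n}$, and if $u_1=-1$ it jumps
to $\sC_0$ at a further rate $1$. The costs are $r_1=u_2$ and $r_2=0$.
\item From $\sB$ and from $\sBt$ it jumps at rate $1$, to $\sC_0$ if $u_2=1$
and to $\sA$ if $u_2=-1$. The costs are zero, except that
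$r_1(\sB,u)=(1+u_2)/2$.
\item From $\sD_n$ it jumps to $\sA$ at rate $1$. In addition, if $u_2=1$ it
jumps to $\sB$ at rate $1$ and to $\sC_q$ at rate $\mu_n^+(\{q\})$. If
$u_2=-1$ it jumps instead to $\sBt$ at rate $1$ and to $\sC_q$ at rate
$\mu_n^-(\{q\})$. The costs are zero.
\end{itemize}
This game has bounded rates and satisfies (A1) and (A2). It also has
\emph{switching control} in the sense of Filar \cite{Fi}: at each state, at
most one player affects the rates. For $0<\gamma\le1$ we perturb it at $\sA$
in one of two ways.
\begin{enumerate}
\item[(I)] Set $r_2(\sA,u)=\gamma(1-2u_1u_2)$.
\item[(II)] Divert an amount $\gamma$ of the rate from $\sA$ to $\sC_0$. Send
it to $\sC_{-1}$ if $u_1u_2=1$, and to $\sC_3$ if $u_1u_2=-1$.
\end{enumerate}
After (I), the game still has switching control and $r_1$ is additive. After
(II), both costs are still additive.

\begin{theorem}\label{ex1}
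For every $\gamma\in(0,1]$, neither of the two perturbed games has a Markov
equilibrium.
\end{theorem}

\begin{proof}
Suppose there is one. We apply Lemma \ref{dp}(ii). All relations involving
actions or derivatives are meant for a.e.\ $s$. Let $a(s),b(s)\in[-1,1]$ be
the mean actions of players 1 and 2 at $\sA$. Let $\beta(s)$ and
$\tilde\beta(s)$ be the probabilities of $u_2=1$ at $\sB$ and $\sBt$.
Suppressing $s$, write
\begin{gather*}
x=\xi_1(\sA),\qquad w=\xi_1(\sBt),\qquad y=\xi_1(\sB)-\xi_1(\sBt),\qquad
p=x+w,\\
z=\xi_2(\sA),\qquad h=\sum_n2^{-n}\xi_1(\sD_n),\qquad
\hat h=\sum_n2^{-n}\xi_2(\sD_n).
\end{gather*}
All these functions are Lipschitz and vanish at $0$.

\smallskip
\emph{Step 1: the equations.}
At $\sB$ and $\sBt$ player 2 compares $z$ with $0$. Hence
\begin{equation}\label{beta}
\beta=\tilde\beta=1\ \text{ on }\{z>0\},\qquad
\beta=\tilde\beta=0\ \text{ on }\{z<0\}.
\end{equation}
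At both states $(s\xi_2)'=\min(z,0)$, so $\xi_2(\sB)=\xi_2(\sBt)$. By Lemma
\ref{clock}, player 2 therefore chooses $u_2=1$ at $\sD_n$ with probability
$\varepsilon_n(s)$.

At $\sA$, in both games, the one-shot cost of player 1 is
$-2x+\frac{1+a}2h+sb(1+x)$. That of player 2 is $-2z+\frac{1+a}2\hat h$ plus
the term
\[
\gamma s(1+z)(1-2ab)\ \text{ in (I)},\qquad
\gamma\Big[\frac{1+ab}2(e^{-s}-1)+\frac{1-ab}2(e^{3s}-1)\Big]\ \text{ in (II)}.
\]
In either case this term is strictly decreasing in $ab$ and equals
$\gamma s(1-2ab)+O(s^2)$. Thus
\begin{equation}\label{ab}
a=-\sgn h\ \text{ if }h\ne0,\qquad b=\sgn a\ \text{ if }a\ne0 .
\end{equation}
In particular $ab=|a|$. Put $\lambda=s(1+x)>0$. From \eqref{xi},
\[
sx'=-2x+\min(h,0)+\lambda b,\qquad sw'=-w+(1-\tilde\beta)x,
\]
and
\begin{align}
sp'&=-p-\tilde\beta x+\min(h,0)+\lambda b,\label{p}\\
sh'&=-3h+p+m(s)y,\label{h}\\
(sy)'&=(\tilde\beta-\beta)x+s\beta\big(1+\xi_1(\sB)\big),\label{y}\\
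s^{-1}(s^2z)'&=\tfrac{1+a}2\hat h+\gamma s(1-2|a|)+O(s^2).\label{z}
\end{align}

\smallskip
\emph{Step 2: bounds near $s=0$.}
Let $R_k$ be the upper limit, as $s\downarrow0$, of $\sup_i|\xi_k(s,i)|/s$,
where $i$ runs over the nonabsorbing states. It is finite. If $f$ is
Lipschitz, $\ell>0$ and $|sf'+\ell f|\le cs$ on $(0,s_1)$, then integrating
$(s^\ell f)'$ gives $|f|\le cs/(\ell+1)$ there.

Apply this to \eqref{xi} with $\ell=2$ at $\sA$, with $\ell=1$ at $\sB$ and
$\sBt$, and with $\ell=3$ at $\sD_n$. The measures $\mu_n^\pm$ have mean
zero, so $\int(e^{qs}-1)\mu_n^\pm(dq)=O(s^2)$ uniformly in $n$. We obtain
\[
R_1\le\max\Big\{\frac{R_1+1}3,\frac{\max(R_1,1)}2,\frac{2R_1}4\Big\},\qquad
R_2\le\max\Big\{\frac{R_2+\gamma}3,\frac{R_2}2,\frac{2R_2}4\Big\}.
\]
Hence $R_1\le1/2$ and $R_2\le\gamma/2$. Also $s\lambda'=\lambda+s^2x'$, and
$x'$ is bounded. So there is $s_0>0$ such that, on $(0,s_0)$,
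\begin{equation}\label{small}
|x|<\lambda,\qquad s\lambda'\le3\lambda,
\end{equation}
and, by \eqref{z},
\begin{equation}\label{zsign}
(s^2z)'<0\ \text{ if }|a|=1,\qquad(s^2z)'>0\ \text{ if }a=0 .
\end{equation}
From now on we work on $(0,s_0)$.

\smallskip
\emph{Step 3: an alternative.}
By \eqref{h}, $p+my=0$ a.e.\ on $\{h=0\}$. The quotient $-p/y$ is Lipschitz
on $\{|y|\ge\eta\}$ for each $\eta>0$. Lemma \ref{erratic} therefore gives
$y=0$ a.e.\ on $\{h=0\}$. Then also $p=0$ and $p'=0$ a.e.\ on that set. There
\eqref{p} reads $\lambda b=\tilde\beta x$. So $|b|<1$ by \eqref{small}, and
$a=0$ by \eqref{ab}. On $\{h\ne0\}$ we have $|a|=1$. In view of
\eqref{zsign}, for a.e.\ $s$,
\begin{equation}\label{alt}
\text{either}\quad h\ne0\ \text{ and }\ (s^2z)'<0,
\qquad\text{or}\quad h=p=y=0\ \text{ and }\ (s^2z)'>0 .
\end{equation}

\smallskip
\emph{Step 4: $z<0$ almost everywhere.}
By \eqref{alt}, $(s^2z)'\neq0$ a.e., so $\{z=0\}$ is null. On $\{z>0\}$,
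\eqref{beta} and \eqref{y} give $(sy)'>0$. Hence $y\neq0$ a.e.\ on that set,
and \eqref{alt} gives $(s^2z)'<0$ a.e.\ there. Thus $(s^2z)^+$ is
nonincreasing. It vanishes at $0$, so it vanishes identically.

\smallskip
\emph{Step 5: the contradiction.}
By Step 4 and \eqref{beta}, $\beta=\tilde\beta=0$ a.e. So $y\equiv0$ by
\eqref{y}. Consider the Lipschitz function
\[
W=\tfrac12(p^2+h^2)+\lambda|h|.
\]
By \eqref{alt}, $W=0$, and hence $W'=0$, a.e.\ on $\{h=0\}$. On $\{h\ne0\}$
we have $b=-\sgn h$, so the terms $\lambda bp$ and $\lambda p\sgn h$ in $sW'$
cancel. There \eqref{p}, \eqref{h} and \eqref{small} give
\begin{align*}
sW'&=-p^2+p\min(h,0)+ph-3h^2+(s\lambda'-3\lambda)|h|\\
&\le-p^2+2|p||h|-3h^2\le0 .
\end{align*}
Since $W(0)=0$, we get $h\equiv0$. By \eqref{alt}, $(s^2z)'>0$ a.e., and so
$z>0$. This contradicts Step 4.
\end{proof}

Classify two-player games by requiring the rates to be single controller,
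switching control, additive or arbitrary, and each cost to be additive or
arbitrary. This gives sixteen classes.

\begin{corollary}\label{table}
In one of these classes, all games satisfying {\rm(A1)} have a Markov
equilibrium if and only if the class requires a single controller or implies
{\rm(A2)}.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{classes}. Each remaining class contains
game (I), game (I) with the players interchanged, or game (II).
\end{proof}

\subsection{A game with four states}
Let the states be $\sA,\sC_{-1},\sC_0,\sC_1$. Player 1 chooses
$u_1\in\{-1,1\}$. Player 2 chooses
$(u_2,\sigma,\zeta)\in\{-1,1\}\times[0,1]^2$. The rates from $\sA$ to
$\sC_1$, $\sC_{-1}$ and $\sC_0$ are respectively
\[
\sigma^2,\qquad2\sigma,\qquad4-\sigma^2-2\sigma+\zeta-u_1 .
\]
They are nonnegative and additive. The costs at $\sA$ are
\[
r_1=u_2-u_1\zeta\varrho(\sigma),\qquad r_2=2-2u_1u_2+\tfrac12\zeta^2 .
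\]

\begin{theorem}\label{ex2}
This game satisfies {\rm(A1)} and has no Nash equilibrium, even in strategies
that depend on the whole past of the chain.
\end{theorem}

\begin{proof}
Assumption (A1) is clear. Only the play at $\sA$ before the first jump
affects the costs, and until that jump a strategy is a Borel function of
time. So a Nash equilibrium would give a Markov equilibrium. Suppose there is
one. Put $x=\xi_1(\sA)$ and $z=\xi_2(\sA)$, and let $a,b$ be the means of
$u_1,u_2$. The one-shot costs of the two players are
\begin{gather*}
-(4+\zeta-u_1)x+s(1+x)\big(u_2-u_1\zeta\varrho(\sigma)\big),\\
-(4+\zeta-u_1)z+(e^s-1)(\sigma^2-2\sigma e^{-s})
+s(1+z)\big(2-2u_1u_2+\tfrac12\zeta^2\big).
\end{gather*}
Player 2 minimizes separately in $u_2$, $\sigma$ and $\zeta$. So for a.e.\
$s$ the last two are not randomized, and
\[
\sigma=e^{-s},\qquad\zeta=\min\Big\{1,\frac{z^+}{s(1+z)}\Big\}.
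\]
With $h=x-s(1+x)\zeta\varrho(e^{-s})$, the relations \eqref{ab} hold again.
Equation \eqref{xi} becomes
\begin{align}
sx'&=-(4+\zeta)x-|h|+s(1+x)b,\label{x2}\\
sz'&=-(4-a)z+\big[\tfrac12s(1+z)\zeta^2-\zeta z\big]
-e^{-2s}(e^s-1)+2s(1+z)(1-|a|).\label{z2}
\end{align}
The square bracket is nonpositive, because $\zeta$ minimizes it over $[0,1]$.

On the open set $\{z>0\}$, the function $x/(s(1+x)\zeta)$ is locally
Lipschitz. The map $s\mapsto e^{-s}$ is bi-Lipschitz on $[0,1]$. So by Lemma
\ref{erratic}, $h\ne0$ a.e.\ on $\{z>0\}$. There $|a|=1$, and \eqref{z2}
gives $z'<0$. As $z(0)=0$, it follows that $z\le0$ everywhere.

Hence $\zeta=0$ and $h=x$. On $\{x\ne0\}$ we have $b=-\sgn x$, and
\eqref{x2} gives $s|x|'\le-3|x|-s(1+x)<0$. So $x\equiv0$. Then $b=0$ by
\eqref{x2}, and $a=0$ by \eqref{ab}. Now \eqref{z2} gives
\[
sz'\ge2s(1+z)-e^{-2s}(e^s-1)=s+O(s^2).
\]
Thus $z>0$ for small $s$, a contradiction.
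\end{proof}

\section{Conclusion}
Under (A1), the additivity assumption in the discounted theorem of \cite{GKP}
can be weakened to (A2$'$). This brings in single controller games, games
symmetric at each state, and games with regular states. Additivity cannot be
removed outright, and neither can any one of its three parts, on the rates
and on the two costs. Corollary \ref{table} gives the resulting
classification for two players.

Condition (A2$'$) is sufficient; we do not claim that it is necessary for a
given game. Our first example has infinitely many states and the second has
infinitely many actions. The results here do not decide the general case in
which both are finite.

\end{document}
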